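# On the Stability of General Bayesian Inference in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a posterior predictive distribution must move, in total variation, when the likelihood model or the data generating process is perturbed. Jewson, Smith and Holmes (2024) studied this question for β-divergence updating. They measured the movement in the β-divergence itself, and named the lack of a universal measure as the main limitation of their work. We remove that limitation and determine the optimal rate.

We construct a generalised posterior with the following property. Suppose that all densities are bounded by $M$ relative to a probability measure and that two models are $\epsilon$-close in total variation. Then their predictives are within $C\sqrt{M\epsilon\log(e/\epsilon)}$ in total variation, up to an explicit sampling term. The constant is numerical, the priors may be unrelated, and the misspecification may be arbitrarily severe. We assume no convexity, identifiability or posterior concentration. The posterior also approximates the data generating process to within four times the best error in the model.

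No posterior predictive with such a constant-factor guarantee has a better stability rate, even by the logarithm. We prove matching bounds for perturbations of the data generating process as well. A new update is necessary, because no consistent update based on an additive loss is stable in this sense.

## 1 Introduction

A decision maker (DM) with model $\{f_\theta:\theta\in\Theta\}$ and data $y=(y_1,\dots,y_n)$ acts on the predictive distribution

$$m_f(\cdot\mid y)=\int f_\theta(\cdot)\,\pi(d\theta\mid y). \tag{1}$$

The model $f$ is usually a convenient substitute for a model $h$ that the DM would have reached with more time. The data generating process (DGP) $g$ need not belong to either. If $f$ and $h$ make nearly the same probability statements, the DM would like $m_f$ and $m_h$ to do so too.

Jewson, Smith and Holmes (2024), henceforth JSH, formalised closeness of models through the total variation distance (TVD). Their main result, Theorem 1, concerns updating with the β-divergence $D_\beta$ (βD-Bayes). For $1<\beta\le2$, models that are $\epsilon$-close, and densities bounded by $M$, it asserts that

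$$\big|D_\beta(g\|m_f)-D_\beta(g\|m_h)\big|\le \frac{M^{\beta-1}(3\beta-2)}{\beta(\beta-1)}\,\epsilon+\frac1c+C^{(\beta)}(f,h,y). \tag{2}$$

Here $c$ comes from an assumed posterior concentration inequality and $C^{(\beta)}$ is a Jensen gap. Both are handled asymptotically, under Bernstein–von Mises conditions. Their Theorem 2 bounds $D_\beta(m_f\|m_h)$, at the cost of a further term that is small only if the model nearly contains $g$.

The hypothesis of (2) is about probabilities, but its conclusion is not. JSH identify TVD as the natural measure for the conclusion and leave it untreated.

A simple example shows the obstacle. Suppose two quite different members of a model fit the DGP almost equally well. A conventional posterior eventually chooses one of them, and an arbitrarily small change of model reverses the choice. Bounding the loss does not prevent this. A stable posterior must stay dispersed on the scale of the misspecification, yet still contract when the model is correct.

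We construct such a posterior. It satisfies

$$\mathbb E\,\big|\mathrm{TVD}(g,m_f)-\mathrm{TVD}(g,m_h)\big|\le \mathbb E\,\mathrm{TVD}(m_f,m_h)\le C\sqrt{M\bar\epsilon\log(e/\bar\epsilon)},\qquad \bar\epsilon=\epsilon+\gamma,$$

where $\gamma=O(\log n/n)$ for bounded Lipschitz parametric models. This gives the TVD form of both theorems of JSH at finite sample sizes, with no Jensen gap and no misspecification term. We prove that the last inequality has the optimal order in $M$ and $\epsilon$.

The closest other work concerns accuracy under misspecification. The test-based posteriors of Baraud and Birgé (2020), Baraud (2024) and Baraud and Romon (2026) contract to a Hellinger or TVD ball whose radius is a multiple of the approximation error; see also Khribch and Alquier (2026). Applying such a result to two models bounds the distance between their predictives by a multiple of that error, which does not vanish with $\epsilon$. Fujisawa, Adachi and Matsubara (2026) bound influence functions, excess risk and contamination bias. McLatchie et al. (2025) study posteriors that stay dispersed under misspecification and bound their predictive risk. Jewson (2026) surveys the field. We know of no earlier optimal bound on the TVD between the predictives of neighbouring, arbitrarily misspecified models.

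Section 2 defines the update. Sections 3 and 4 treat perturbations of the model and of the DGP. Section 5 explains how to meet the conditions, and Section 6 discusses what remains open. The appendix contains the technical conditions and all proofs.

## 2 A framework for inference and stability

### 2.1 General Bayesian inference

Given a loss $\ell$ and a weight $w>0$, Bissiri, Holmes and Walker (2016) update a prior $\pi$ to

$$\pi^\ell(d\theta\mid y)\propto\exp\Big\{-w\sum_{i=1}^n\ell(\theta,y_i)\Big\}\pi(d\theta). \tag{3}$$

The log score gives Bayes' rule. The loss of Basu et al. (1998) gives βD-Bayes (Ghosh and Basu, 2016).

The distribution (3) minimises an expected loss plus the Kullback–Leibler divergence (KLD) from the prior. Like Knoblauch, Jewson and Damoulas (2022), we take such a minimisation as the definition of a posterior.

### 2.2 Entropic TVD-Bayes

Fix a probability measure $\mu$ on the sample space $\mathcal Y$. Densities are taken relative to $\mu$ and are bounded by $M$. The update has a term that measures fit and a term that rewards dispersion.

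For $\theta,\theta'\in\Theta$ and $\sigma>0$, define the test function

$$\phi_{\theta,\theta',\sigma}=\min\{1,(f_\theta-f_{\theta'})_+/\sigma\}.$$

The misfit of a density $a$ to a probability measure $P$ is

$$T_{f,P}(a)=\sup_{\theta,\theta',\sigma}\ \min\Big\{\sigma,\ \Big|\int\phi_{\theta,\theta',\sigma}\,(dP-a\,d\mu)\Big|\Big\}. \tag{4}$$

This is a smoothed form of the minimum distance criterion of Yatracos (1985); see also Devroye and Lugosi (2001). A test with small $\sigma$ is sensitive to changes in the model, so (4) caps its contribution at $\sigma$. No density estimate is needed.

Let $H(p)=-p\log p-(1-p)\log(1-p)$. The dispersion of a distribution $Q$ on $\Theta$ is

$$\mathcal H(Q)=\int_{\mathcal Y}\int_0^M H\big(Q\{\theta:f_\theta(z)>s\}\big)\,ds\,\mu(dz). \tag{5}$$

The inner integral is the cumulative paired entropy (Klein, Mangold and Doll, 2016) of the random variable $f_\theta(z)$. It depends on the densities and not on their parametrisation, so it can be compared across models. Rewarding posterior dispersion is an idea also found in Masegosa (2020) and McLatchie et al. (2025).

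Finally, put

$$L(s)=1+\log(1+M/s),\qquad \Lambda(s)=sL(s).$$

**Definition 1 (Entropic TVD-Bayes).** Let $P_n$ be the empirical measure of $y$, and set

$$t=\frac1n+\inf_\theta T_{f,P_n}(f_\theta),\qquad \kappa=15L(t).$$

The entropic TVD-Bayes (ETV-Bayes) posterior is

$$Q_f=\arg\min_Q\Big\{n\kappa\int T_{f,P_n}(f_\theta)\,Q(d\theta)-n\mathcal H(Q)+\mathrm{KLD}(Q\|\pi)\Big\}. \tag{6}$$

The problem is convex in $Q$ for every model, and it has a unique solution (Lemma A.3).

### 2.3 Measuring predictive stability

Unless another update is named, $m_f$ is the predictive (1) formed from $Q_f$. We compare predictives in TVD. If they are within $\delta$, an action that is optimal under one is within $2\delta$ of optimal under the other, for every utility with values in $[0,1]$.

Observations are independent draws from the DGP, and $\mathbb E$ averages over them. The letter $C$ denotes a numerical constant whose value may change between appearances.

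## 3 Stability to the likelihood model

### 3.1 The neighbourhood of models

We use the neighbourhood of JSH unchanged.

**Definition 2 (TVD neighbourhood).** Models $\{f_\theta:\theta\in\Theta\}$ and $\{h_\eta:\eta\in\mathcal A\}$ satisfy $f,h\in\mathcal N_\epsilon$ if every member of either is within TVD $\epsilon$ of some member of the other.

The two parameter spaces and the two priors need not be related.

### 3.2 The instability of additive losses

A sharper analysis of βD-Bayes could not give stability in TVD.

**Lemma 1 (Instability of the update (3) in TVD).** Consider two-member models with uniform priors and densities in $[1/2,3/2]$.

1. Let $\ell$ be any real-valued loss, possibly depending on the whole model, for which (3) is consistent whenever the model contains the DGP. For every $\epsilon>0$ there are $f,h\in\mathcal N_\epsilon$ such that, with $g=1$,
$$\liminf_{n\to\infty}\mathbb E\,\mathrm{TVD}(m_f,m_h)\ge 1/16.$$
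2. For βD-Bayes with $1<\beta\le2$ there is $c_\beta>0$ with the following property. For every $\epsilon>0$ there are $f,h\in\mathcal N_\epsilon$ such that, with $g=1$, almost surely
$$\lim_{n\to\infty}\big|\mathrm{TVD}(g,m_f)-\mathrm{TVD}(g,m_h)\big|\ge c_\beta.$$

Before comparing rates, we note that the linear term in (2) needs correcting when $\beta<2$. Take counting measure on $\{0,1\}$, the DGP $g=(0,1)$, and the one-member models $f=(1,0)$ and $h=(1-\epsilon,\epsilon)$. Then $C^{(\beta)}=0$ and $c$ may be arbitrarily large, but the left side of (2) is at least $\epsilon^{\beta-1}/(\beta-1)$. The step at fault is the bound $gf^{\beta-2}\le M^{\beta-1}$ in the proof of Lemma A.2 of JSH (arXiv version). Our proofs do not use that lemma.

### 3.3 The stability of ETV-Bayes

We need two conditions, stated in Section A.2. Condition A.1 says that the model has *resolution* $\gamma$: it is covered by at most $e^{n\gamma}$ cells, each of width at most $\gamma$ and prior mass at least $e^{-n\gamma}$. This involves neither the DGP nor the posterior. Condition A.2 is the bound $M$ on the densities.

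**Theorem 1 (Stability of the ETV-Bayes predictive to the model).** Let $f,h\in\mathcal N_\epsilon$ both have resolution $\gamma$, and let $f,h,g$ satisfy Condition A.2. If $\bar\epsilon=\epsilon+\gamma\le1$, then

$$\mathbb E\,\big|\mathrm{TVD}(g,m_f)-\mathrm{TVD}(g,m_h)\big|^2\le\mathbb E\,\mathrm{TVD}(m_f,m_h)^2\le CM\bar\epsilon\log(e/\bar\epsilon).$$

The bound does not depend on how well either model fits. It allows several best-fitting parameters, singular models and models that are not smooth. The priors enter only through $\gamma$.

An update that ignored its inputs would also be stable. The next result shows that ETV-Bayes learns from the data.

**Theorem 2 (Accuracy of ETV-Bayes).** Let $f$ have resolution $\gamma$, and let $f,g$ satisfy Condition A.2. Then

$$\mathbb E\,\mathrm{TVD}(g,m_f)\le\mathbb E\int\mathrm{TVD}(g,f_\theta)\,Q_f(d\theta)\le4\inf_\theta\mathrm{TVD}(g,f_\theta)+C\sqrt{M\gamma}.$$

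For comparison, when stability is not required, the best factor for selecting among finitely many general densities is 3 (Bousquet, Kane and Moran, 2019). For mixtures of $N$ densities it is $3-2/N$ (Aamand et al., 2025).

### 3.4 The optimality of the rate

Fix $M\ge4$ and let $\mu$ be uniform on $[0,1]$. An *updating rule* assigns a distribution on parameters to each finite model, with its uniform prior, and each sample. Its predictive is the mixture (1).

For $A\ge1$, call the rule *$A$-accurate* if for each $N$ there is a sequence $r_{N,n}\to0$ such that

$$\mathbb E\,\mathrm{TVD}(g,m_f)\le A\min_\theta\mathrm{TVD}(g,f_\theta)+r_{N,n}$$

for all DGPs and all $N$-member models bounded by $M$. By Theorem 2, ETV-Bayes is 4-accurate.

**Theorem 3 (No accurate rule is more stable to the model).** There is $c_A>0$, depending only on $A$, such that the following holds for every $A$-accurate rule, every $0<\epsilon\le1/2$ and all large $n$. There are a DGP $g$ and finite models $f,h\in\mathcal N_\epsilon$, all bounded by $M$, with

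$$\mathbb E\,\mathrm{TVD}(m_f,m_h)\ge c_A\min\big\{1,\sqrt{M\epsilon\log(e/\epsilon)}\big\}.$$

The size of these models depends only on $\epsilon$. There is also such an example with two-member models in which

$$\mathbb E\,\big|\mathrm{TVD}(g,m_f)-\mathrm{TVD}(g,m_h)\big|\ge c_A\min\big\{1,\sqrt{M\epsilon}\big\}.$$

In these examples $\gamma\to0$. Theorem 1 is therefore optimal up to a constant for the distance between predictives. For the difference between their errors, it is optimal up to a factor $\sqrt{\log(e/\epsilon)}$.

## 4 Stability to the data generating process

We now fix the model and compare samples $y^{(1)}$ and $y^{(2)}$, each of size $n$, from DGPs $g_1$ and $g_2$. The two samples may be independent or coupled in any way.

### 4.1 The stability of ETV-Bayes

**Theorem 4 (Stability of the ETV-Bayes predictive to the DGP).** Let $f$ have resolution $\gamma$, and let $f,g_1,g_2$ satisfy Condition A.2. Suppose that $\mathrm{TVD}(g_1,g_2)\le\epsilon$ and $\inf_\theta\mathrm{TVD}(g_1,f_\theta)\le\alpha$. With $\delta_n=\epsilon+\sqrt{M\gamma}$,

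$$\mathbb E\,\mathrm{TVD}\big(m_f(\cdot\mid y^{(1)}),m_f(\cdot\mid y^{(2)})\big)\le C\min\Big\{\alpha+\delta_n,\ \sqrt{\delta_n\Lambda(\alpha+\delta_n)}\Big\}.$$

By the triangle inequality, the same bound holds for the difference between the two predictives' distances to their own DGPs.

In Theorem 4 of JSH the misspecification is added to the perturbation. In the second term above it multiplies the perturbation. The bound therefore vanishes with $\delta_n$ however poor the model is.

### 4.2 The optimality of the rate

**Theorem 5 (No accurate rule is more stable to the DGP).** In the setting of Section 3.4, let $0<\epsilon\le\alpha\le1$. For every $A$-accurate rule and all large $n$, there are a finite model, of size independent of $n$, and DGPs satisfying the hypotheses of Theorem 4, such that

$$\mathbb E\,\mathrm{TVD}\big(m_f(\cdot\mid y^{(1)}),m_f(\cdot\mid y^{(2)})\big)\ge c_A\min\big\{\alpha,\sqrt{\epsilon\Lambda(\alpha)}\big\}.$$

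This matches Theorem 4 as $\gamma\to0$. A single update thus attains the optimal order for both kinds of perturbation, without knowing $\epsilon$ or $\alpha$.

## 5 Setting $\mu$ and $M$

Suppose that the Lebesgue densities involved lie below a common function with integral $M$. Normalising that function gives a suitable $\mu$. On a finite or bounded sample space the uniform measure will do, and Condition A.2 is then the boundedness condition of JSH after rescaling.

On an unbounded space, a bound on the Lebesgue densities alone cannot suffice. To see this, take $M=1/\epsilon\ge4$ in Theorem 3 and stretch $[0,1]$ to $[0,M]$. All Lebesgue densities are then at most one, yet the instability is at least $c_A$ however small $\epsilon$ is.

The resolution is not an input to the update. It is easy to bound in the usual cases.

- An $N$-member model with a uniform prior has resolution $\max\{1,\log N\}/n$ once this is at most one.
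- Suppose that $\Theta$ is a compact metric space, that $\theta\mapsto f_\theta(z)$ is continuous for each $z$, and that the prior has full support. By dominated convergence, every parameter has an open neighbourhood of width at most any given $\gamma$. A finite subcover shows that we may take $\gamma\to0$ as $n\to\infty$.
- Suppose further that $\Theta$ is a box in $\mathbb R^d$, that the prior density is bounded below, and that $|f_\theta(z)-f_{\theta'}(z)|\le B(z)\|\theta-\theta'\|$ with $B$ integrable. A grid of mesh proportional to $1/n$ gives $\gamma=O(d\log n/n)$.

The last case covers the Gaussian and Student-$t_5$ models and the contaminated Gaussian DGP used by JSH, provided that location and log-scale are restricted to a box. One can take $\mu$ to be standard Cauchy.

## 6 Discussion

Closeness of models in TVD can be carried over to closeness of predictives in TVD, whatever the misspecification. The optimal modulus is $\sqrt{M\epsilon\log(e/\epsilon)}$. Theorem 1 concerns a different update and a different measure of error from (2), so it does not contain (2) as a special case. Lemma 1 shows that changing the measure forces a change of update.

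The change has costs. The posterior (6) is not computed by sequential multiplication, and we give no efficient algorithm for it. We make no claim about the coverage of its credible sets, and the constants in the stability bounds are not optimised. We also leave open whether the logarithm is needed when only the difference $|\mathrm{TVD}(g,m_f)-\mathrm{TVD}(g,m_h)|$ is of interest.

## A Definitions, conditions and proofs

### A.1 Definitions and notation

For densities $a$ and $b$,

$$\mathrm{TVD}(a,b)=\tfrac12\int|a-b|\,d\mu=\int(a-b)_+\,d\mu,$$

$$D_\beta(a\|b)=\int\Big\{\frac{a^\beta}{\beta(\beta-1)}+\frac{b^\beta}{\beta}-\frac{ab^{\beta-1}}{\beta-1}\Big\}d\mu .$$

The βD-Bayes loss is $\ell(\theta,z)=\beta^{-1}\int f_\theta^\beta\,d\mu-f_\theta(z)^{\beta-1}/(\beta-1)$.

We write $P\psi=\int\psi\,dP$ and identify a density with its measure. A distribution $U$ on the disjoint union $\Theta\sqcup\mathcal A$ is regarded as the law of a random density $u$. We set $m_U=\int u\,dU$ and define $\mathcal H(U)$ as in (5).

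The function $L$ is decreasing, with $L\ge1$ and $|L'(s)|\le1/s$. The function $\Lambda$ is increasing and concave, with $\Lambda(0)=0$. In particular $\Lambda(2s)\le2\Lambda(s)$.

### A.2 Technical conditions

Models are jointly measurable in $(\theta,z)$. As is usual, each is assumed to have a countable submodel of which every member is a pointwise sequential limit. The suprema and infima in (4) and Definition 1 are then measurable.

**Condition A.1 (Resolution $\gamma$).** We have $1/n\le\gamma\le1$, and $\Theta$ is the union of at most $e^{n\gamma}$ measurable cells $\Theta_k$ with $\pi(\Theta_k)\ge e^{-n\gamma}$. For each cell there is a measurable $w_k:\mathcal Y\to[0,M]$ such that

$$\mu w_k\le\gamma,\qquad |f_\theta-f_{\theta'}|\le w_k\quad\text{for all }\theta,\theta'\in\Theta_k .$$

Each cell therefore has TVD diameter at most $\gamma/2$.

**Condition A.2 (Boundedness).** The measure $\mu$ is a probability measure, and all model and DGP densities under consideration take values in $[0,M]$. In particular $M\ge1$.

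### A.3 Proofs: stability to the model

#### A.3.1 Lemmas for the upper bounds

Lemma A.1 shows that the misfit controls TVD within a model and changes little between neighbouring models.

**Lemma A.1 (Properties of the misfit).**

(a) We have $0\le T_{f,P}(a)\le\mathrm{TVD}(P,a)$ and
$$|T_{f,P}(a)-T_{f,P'}(a')|\le\mathrm{TVD}(P,P')+\mathrm{TVD}(a,a').$$

(b) For members $u,v$ of $f$,
$$\mathrm{TVD}(u,v)\le\tfrac54\{T_{f,P}(u)+T_{f,P}(v)\}.$$

(c) Suppose that every member $u$ of $f$ or $h$ has a partner $u'$ in the other model with $(P+M\mu)|u-u'|\le\Delta$. Then, for every density $a\le M$,
$$|T_{f,P}(a)-T_{h,P}(a)|\,\max\{T_{f,P}(a),T_{h,P}(a)\}\le2\Delta .$$
In particular $|T_{f,P}(a)-T_{h,P}(a)|\le\sqrt{2\Delta}$.

*Proof.* Part (a) holds because the tests take values in $[0,1]$.

For (b), write $T=T_{f,P}$. Take $\sigma>\max\{T(u),T(v)\}$ and let $\phi=\min\{1,(u-v)_+/\sigma\}$. By (4) and the choice of $\sigma$,
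$$|P\phi-\mu(u\phi)|\le T(u),\qquad |P\phi-\mu(v\phi)|\le T(v).$$
For every real $x$ we have $x\min\{1,x_+/\sigma\}\ge x_+-\sigma/4$. Integrating this at $x=u-v$ gives
$$\mathrm{TVD}(u,v)\le T(u)+T(v)+\sigma/4.$$
Now let $\sigma$ decrease to $\max\{T(u),T(v)\}$.

For (c), we may assume that $T_{f,P}(a)$ is the larger value and is positive. Take $0<s<T_{f,P}(a)$. Some test, built from $u$, $v$ and $\sigma>s$, has discrepancy greater than $s$ in (4). Replacing $u,v$ by their partners changes this test pointwise by at most $(|u-u'|+|v-v'|)/\sigma$. Since $a\le M$, its discrepancy changes by at most $2\Delta/s$. Hence $T_{h,P}(a)\ge s-2\Delta/s$. Let $s$ increase to $T_{f,P}(a)$. ∎

Lemma A.2 shows that the dispersion is continuous, and that it is strongly concave on the scale of the spread of the distributions involved.

**Lemma A.2 (Properties of the dispersion).** The functional $\mathcal H$ is nonnegative and concave, and it vanishes at point masses.

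(a) If $U$ and $U'$ can be coupled so that the mean of $\mathrm{TVD}(u,u')$ is at most $\rho$, then
$$|\mathcal H(U)-\mathcal H(U')|\le\Lambda(2\rho).$$

(b) Let $\bar U=(U+U')/2$. For any density $a\le M$, let $R=\int\mathrm{TVD}(u,a)\,d(U+U')$. Then $\mathrm{TVD}(m_U,m_{U'})\le R$, and
$$\mathrm{TVD}(m_U,m_{U'})^2\le R\,\{2\mathcal H(\bar U)-\mathcal H(U)-\mathcal H(U')\}.$$

*Proof.* The first three properties are inherited from $H$. Put $p(z,s)=U\{u(z)>s\}$, and define $p'$ and $\bar p$ in the same way. Let $\|\cdot\|$ be the $L_1$ norm on $\mathcal Y\times[0,M]$, a space of total mass $M$.

(a) Since $\int_0^M|1\{u>s\}-1\{u'>s\}|\,ds=|u-u'|$, the quantity $x=\|p-p'\|$ is at most $2\rho$. Concavity and symmetry of $H$ give
$$|H(p)-H(p')|\le H(|p-p'|)\le|p-p'|\log\frac{e}{|p-p'|}.$$
By Jensen's inequality, the integral of the right side is at most $x\log(eM/x)\le\Lambda(x)\le\Lambda(2\rho)$.

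(b) The first claim follows from convexity of TVD and the triangle inequality.

For the second, use $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ on each of the two terms of $H$. This gives
$$2H(\bar p)-H(p)-H(p')\ge\frac{(p-p')^2}{4\bar p(1-\bar p)},$$
with $0/0=0$. Moreover $\bar p(1-\bar p)\le|\bar p-1\{a>s\}|$, so $\|\bar p(1-\bar p)\|\le R$. By the Cauchy–Schwarz inequality,
$$\|p-p'\|^2\le4R\,\{2\mathcal H(\bar U)-\mathcal H(U)-\mathcal H(U')\}.$$
Finally $m_U(z)=\int_0^Mp(z,s)\,ds$, so $2\,\mathrm{TVD}(m_U,m_{U'})\le\|p-p'\|$. ∎

For a fixed data set, write $T=T_{f,P_n}$ and
$$J(U)=\kappa\int T(u)\,dU-\mathcal H(U).$$
The next lemma shows that $Q_f$ nearly minimises $J$, even among distributions that also use a neighbouring model.

**Lemma A.3 (Existence, localisation and near-optimality).** Problem (6) has a unique solution. If $f$ has resolution $\gamma$, then

$$\int T(u)\,dQ_f\le\tfrac75t+\gamma. \tag{7}$$

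If also $f,h\in\mathcal N_\epsilon$ and $h$ has resolution $\gamma$, then every $U$ on $\Theta\sqcup\mathcal A$ satisfies

$$J(Q_f)\le J(U)+\kappa\bar\epsilon+3\Lambda(\bar\epsilon),\qquad\bar\epsilon=\epsilon+\gamma. \tag{8}$$

*Proof.* The functional $J$ is bounded and convex. By Lemma A.2(a) it is continuous in total variation. Put $F=nJ+\mathrm{KLD}(\cdot\|\pi)$. If $F$ is finite at $Q$ and $Q'$, and $\bar Q$ is their average, Pinsker's inequality gives
$$F(Q)+F(Q')-2F(\bar Q)\ge\mathrm{KLD}(Q\|\bar Q)+\mathrm{KLD}(Q'\|\bar Q)\ge\mathrm{TVD}(Q,Q')^2 .$$
Minimising sequences are therefore Cauchy, and lower semicontinuity gives a unique minimiser. The same inequality shows that the minimiser is continuous in the function $\kappa T$ under the supremum norm, and hence measurable in the data.

To prove (7), write $\bar T=\int T\,dQ_f$ and choose a member $a$ of $f$ with $T(a)\le t$. Compare $Q_f$ in (6) with the prior conditioned on a cell containing $a$. This gives
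$$J(Q_f)\le\kappa(t+\gamma/2)+\gamma .$$
By Lemma A.1(b), the mean distance from $a$ under $Q_f$ is at most $\frac54(\bar T+t)$. Lemma A.2(a), applied against the point mass at $a$, then gives
$$\mathcal H(Q_f)\le\Lambda\big(\tfrac52(\bar T+t)\big)\le\tfrac52(\bar T+t)L(t)=\tfrac\kappa6(\bar T+t).$$
As $\kappa\ge15$, these inequalities imply $\frac56\bar T\le\frac76t+\frac{17}{30}\gamma$, and (7) follows.

To prove (8), assign a cell of $f$ to each cell of either model. A cell of $f$ is assigned to itself. For a cell of $h$, choose one of its members, then a member of $f$ within $\epsilon$ of it, and then a cell containing the latter.

Draw $u\sim U$ and find the first cell containing it. Draw $u'$ from $\pi$ conditioned on the assigned cell. Then $\mathrm{TVD}(u,u')\le\bar\epsilon$, and the law $\tilde U$ of $u'$ has density at most $e^{n\gamma}$ relative to $\pi$. By (6) and Lemmas A.1(a) and A.2(a),
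$$J(Q_f)\le J(\tilde U)+\gamma\le J(U)+\kappa\bar\epsilon+2\Lambda(\bar\epsilon)+\gamma .$$
Since $\gamma\le\Lambda(\bar\epsilon)$, this proves (8). ∎

Both stability theorems rest on the following deterministic bound. It uses the familiar principle that strong convexity gives square-root stability of minimisers (Bonnans and Shapiro, 2000).

**Lemma A.4 (Perturbation bound).** Let $f,h\in\mathcal N_\epsilon$ have resolution $\gamma$, where $\epsilon\ge0$. Let $T,t,\kappa,Q$ be computed from $f$ and a data set of size $n$. Let $T',t',\kappa',Q'$ be computed from $h$ and a possibly different data set of the same size.

Suppose that $\delta\ge\bar\epsilon$ and that $|T(u)-T'(u)|\le\delta$ for all members $u$ of either model. Then, with $r=t+\delta$,

$$\mathrm{TVD}(m_Q,m_{Q'})^2\le Cr\,\{\delta L(r)+\Lambda(\bar\epsilon)\}.$$

*Proof.* We have $|t-t'|\le\delta+\epsilon\le2\delta$. By (7),
$$\int T\,dQ\le\tfrac75r,\qquad\int T'\,dQ'\le4r,\qquad\int T\,dQ'\le5r. \tag{9}$$
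Choose $a$ in $f$ with $T(a)\le t$, and $a'$ in $h$ within $\epsilon$ of it. Then $T'(a')\le2r$. Applying Lemma A.1(b) within each model bounds the quantity $R$ of Lemma A.2(b):
$$R\le\tfrac54\big(\tfrac75r+r\big)+\tfrac54(4r+2r)+\epsilon\le12r .$$

If $t\le4\delta$, then $r\le5\delta$. Hence $\mathrm{TVD}(m_Q,m_{Q'})^2\le R^2\le720r\delta$, which suffices.

Suppose now that $t>4\delta$. Then $\min\{t,t'\}\ge r/3$, so
$$\max\{\kappa,\kappa'\}\le45L(r),\qquad|\kappa-\kappa'|\le90\delta/r. \tag{10}$$
Apply (8) to each posterior, with the same competitor $\bar U=(Q+Q')/2$. Adding the two inequalities gives
$$2\mathcal H(\bar U)-\mathcal H(Q)-\mathcal H(Q')\le\tfrac12\int(\kappa T-\kappa'T')\,d(Q'-Q)+(\kappa+\kappa')\bar\epsilon+6\Lambda(\bar\epsilon).$$
We have $|\kappa T-\kappa'T'|\le\kappa'\delta+|\kappa-\kappa'|T$. By (9) and (10), the right side is therefore at most $C\{\delta L(r)+\Lambda(\bar\epsilon)\}$. Lemma A.2(b) completes the proof. ∎

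**Lemma A.5 (Sampling error).** Let the data come from $g\le M$, and let $f$ have resolution $\gamma$.

(a) For any family of at most $2e^{n\gamma}$ functions $\psi_k:\mathcal Y\to[0,M]$ with $\mu\psi_k\le s$,
$$\mathbb E\max_kP_n\psi_k\le2M(\gamma+s).$$

(b) The variable $\xi=\sup_\theta|T_{f,P_n}(f_\theta)-T_{f,g}(f_\theta)|$ satisfies $\mathbb E\xi\le C\sqrt{M\gamma}$.

*Proof.* (a) Since $e^x\le1+2x$ on $[0,1]$ and $g\le M$, we have $\mathbb E\exp(nP_n\psi_k/M)\le e^{2ns}$. Summing over $k$ and using Jensen's inequality bounds the expected maximum by $(M/n)(\log2+n\gamma+2ns)$. The claim follows because $n\gamma\ge1$.

(b) Form a finite submodel $f^0=\{u_k\}$ by choosing one member from each cell. By Lemma A.1(c),
$$|T_{f,P}-T_{f^0,P}|\le\big\{2(\max_kPw_k+M\gamma)\big\}^{1/2}.$$
The right side is at most $C\sqrt{M\gamma}$ for $P=g$. By (a), the same holds in expectation for $P=P_n$.

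Each test for $f^0$ is an average of indicators $1\{u_j-u_k>s\}$ over $s\in(0,\sigma)$. Hence $|T_{f^0,P_n}-T_{f^0,g}|\le Z$, where
$$Z=\max_{j,k}\sup_s\big|(P_n-g)\{u_j-u_k>s\}\big|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function has uniform error above $x$ with probability at most $2e^{-2nx^2}$. A union bound gives $\Pr(Z>x)\le2e^{2n\gamma-2nx^2}$. Integrating gives $\mathbb EZ^2\le2\gamma$, and the triangle inequality proves (b). ∎

#### A.3.2 Proof of Lemma 1

*Part 1.* Let $\mu$ be uniform on $\{-1,1\}$. For $s\in[0,1]$, consider the model with members $1+sz/2$ and $1+(s-1)z/2$. Let $W_n(s)$ be the posterior weight of the first member. The predictive is
$$1+\{s-1+W_n(s)\}z/2 .$$

The posterior log-odds is a random walk with two equally likely steps. If its drift is nonzero, $\mathbb EW_n(s)$ tends to 0 or 1. If its drift is zero, the walk is symmetric and $\mathbb EW_n(s)=1/2$. Consistency makes the limit 1 at $s=0$ and 0 at $s=1$.

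On a grid of mesh at most $\min\{\epsilon,1/4\}$, some adjacent points $s,s'$ therefore have limits that differ by at least $1/2$. Their models lie in $\mathcal N_\epsilon$. The expected TVD between their predictives has lower limit at least $(1/2-1/4)/4=1/16$.

*Part 2.* Let $\mu$ be uniform on $[0,1]$. For $s\le1/2$, let $u_{a,s}$ equal $1+a$ on $[0,s)$, $1-a$ on $(1-s,1]$, and 1 elsewhere. Then
$$\mathrm{TVD}(1,u_{a,s})=as,\qquad D_\beta(1\|u_{a,s})=s\varphi(a),$$
where $\varphi$ is strictly convex, $\varphi(0)=0$, and $\varphi>0$ on $(0,1)$. It follows that
$$s_0=\frac{\varphi(1/4)}{2\varphi(1/2)}<\frac14 .$$
The densities $u_{1/4,1/2}$ and $u_{1/2,s_0}$ are equally far from $g$ in $D_\beta$.

For $0<\epsilon'<\min\{\epsilon,s_0\}$, take
$$f=\{u_{1/4,1/2},\,u_{1/2,s_0+\epsilon'}\},\qquad h=\{u_{1/4,1/2},\,u_{1/2,s_0-\epsilon'}\}.$$
These lie in $\mathcal N_\epsilon$. By the strong law, βD-Bayes concentrates on the first member of $f$ and on the second member of $h$. The limiting errors differ by at least $c_\beta=1/8-s_0/2>0$. ∎

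#### A.3.3 Proof of Theorem 1

The first inequality is the triangle inequality. The second is trivial if $M\bar\epsilon>1$, so assume $M\bar\epsilon\le1$.

For each cell of either model, choose a member $u_k$ and a partner $u_k'$ in the other model within $\epsilon$ of it. Put
$$\psi_k=\min\{M,\ w_k+|u_k-u_k'|\}.$$
Every $u$ in the cell satisfies $|u-u_k'|\le\psi_k$, and $\mu\psi_k\le2\bar\epsilon$. Lemma A.1(c) therefore applies to $P_n$ with
$$\Delta=\max_kP_n\psi_k+2M\bar\epsilon .$$
By Lemma A.5(a), $\mathbb E\Delta\le8M\bar\epsilon$.

We check the hypotheses of Lemma A.4 for $T=T_{f,P_n}$, $T'=T_{h,P_n}$ and
$$\delta=\frac{6\Delta}{t+\sqrt\Delta}.$$
Since $t\le2$, $\Delta\ge\bar\epsilon$ and $\bar\epsilon\le1$, we have $\delta\ge6\bar\epsilon/(2+\sqrt{\bar\epsilon})\ge\bar\epsilon$. Let $u$ belong to either model.

- If $t\le2\sqrt\Delta$, then $|T(u)-T'(u)|\le\sqrt{2\Delta}\le\delta$.
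- If $t>2\sqrt\Delta$, then Lemma A.1(a) gives
$$T(u)\ge t-\tfrac1n-\epsilon\ge t-\sqrt\Delta\ge(t+\sqrt\Delta)/3 .$$
Hence $|T(u)-T'(u)|\le2\Delta/T(u)\le\delta$.

The misspecification now cancels from the bound of Lemma A.4, because
$$r\delta=t\delta+\delta^2\le42\Delta .$$
As $r\ge\delta\ge\bar\epsilon$, that lemma gives
$$\mathrm{TVD}(m_f,m_h)^2\le Cr\delta L(\bar\epsilon)\le C\Delta L(\bar\epsilon).$$
Since $M\le1/\bar\epsilon$, we have $L(\bar\epsilon)\le2\log(e/\bar\epsilon)$. Taking expectations proves the theorem. ∎

#### A.3.4 Proof of Theorem 2

The first inequality follows from convexity of TVD. For the second, let $a$ be any member of $f$. Then $t\le T(a)+\gamma$ and $T(a)\le\mathrm{TVD}(g,a)+\xi$. By Lemma A.1(b) and (7),
$$\int\mathrm{TVD}(g,u)\,dQ_f\le\mathrm{TVD}(g,a)+\tfrac54\big\{T(a)+\tfrac75t+\gamma\big\}\le4\,\mathrm{TVD}(g,a)+3\xi+3\gamma .$$
Take the infimum over $a$ and apply Lemma A.5(b). ∎

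#### A.3.5 A construction for the lower bounds

We use a hypercube of densities, in the manner of Assouad (1983). Accuracy on one half of the sample space forces the posterior to follow the coordinates of the DGP. The other half magnifies a change in any single coordinate.

Fix $0<b\le1/2$ and put $\tau=b/(16A)$. Let $k\ge1$ be an integer with $2^{k+1}\tau\le M$, let $q$ be an odd positive integer, and put $D=kq$.

Divide $[0,1/2)$ into $D$ equal strips. A *labelling* $\chi$ is a function on $[0,1/2)$ that takes each of the values $\pm1$ on half of each strip.

On $[1/2,1]$, choose functions $\zeta_1,\dots,\zeta_D$ that are independent uniform signs under the uniform law. Split $\{1,\dots,D\}$ into blocks $I_1,\dots,I_k$ of size $q$. For $\theta\in\{-1,1\}^D$, define
$$v_\theta=2^k\prod_{l=1}^k1\Big\{\sum_{j\in I_l}\theta_j\zeta_j>0\Big\},\qquad
f^\chi_\theta=\begin{cases}2(1-\tau)(1+b\theta_j\chi)&\text{on strip }j,\\ 2\tau v_\theta&\text{on }[1/2,1].\end{cases}$$

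For $x\in\{-1,1\}^D$, let $g_x^\chi$ equal $f_x^\chi$ on $[0,1/2)$ and $2\tau v_{(1,\dots,1)}$ on $[1/2,1]$. All these functions are densities bounded by $M$, and $\mathrm{TVD}(g_x^\chi,f_x^\chi)\le\tau$. For a mixture of the $f^\chi_\theta$, let $\bar\theta$ be the mean of its mixing distribution.

**Lemma A.6 (Magnification and tracking).**

(a) If $m$ and $m'$ are mixtures from $f^\chi$ and $f^{\chi'}$, then for every $i$,
$$\mathrm{TVD}(m,m')\ge\frac{\tau}{4\sqrt q}\,|\bar\theta_i-\bar\theta_i'|.$$

(b) For an $A$-accurate rule there is $n_0$, not depending on $x$ or $\chi$, with the following property. If $n\ge n_0$, the model is $f^\chi$ and the data come from $g_x^\chi$, then
$$\frac1D\sum_{i=1}^D\mathbb E[x_i\bar\theta_i]\ge\frac58 .$$

*Proof.* (a) Let $V$ be a sum of $q$ independent uniform signs. By symmetry,
$$\int_{1/2}^1\zeta_if_\theta^\chi\,d\mu=\tau\theta_i\,\mathbb E|V|/q .$$
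Since $\mathbb EV^2=q$ and $\mathbb EV^4\le3q^2$, Hölder's inequality gives $\mathbb E|V|\ge\sqrt{q/3}$. The claim follows from
$$2\,\mathrm{TVD}(m,m')\ge\Big|\int_{1/2}^1\zeta_i(m-m')\,d\mu\Big|.$$

(b) Integrating over the strips alone gives
$$\mathrm{TVD}(g_x^\chi,m)\ge\frac b{4D}\sum_i(1-x_i\bar\theta_i).$$
Once $r_{2^D,n}\le A\tau/2$, the left side has expectation at most $3A\tau/2=3b/32$. Rearranging proves (b). ∎

#### A.3.6 Proof of Theorem 3

We hide the change of model in a random set that the sample cannot detect. Arguments of this kind are standard in lower bounds for hypothesis selection; see Bousquet, Kane and Moran (2019).

*Parameters.* Take
$$q=1,\qquad k=\big\lceil\tfrac13\log_2(1/\epsilon)\big\rceil,\qquad b=\frac{\min\{1,\sqrt{Mk\epsilon}\}}{256A}.$$
Since $k4^k\le8^k\le8/\epsilon$, we have $2^{k+1}\tau\le M$. Choose a rational $\omega\in[8b/M,16b/M]$, so that $\omega\le1/(64A)$. Fix $n\ge n_0$. Divide each strip into $2K$ equal intervals, where $\omega K$ is an integer at least $16n^2$.

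*A random example.* Draw $x$, a coordinate $i$, and a labelling $\chi$ that is constant on these intervals, uniformly and independently. In strip $i$, let $S$ be the union of $\omega K$ uniformly chosen intervals with label $x_i$. Independently, let $S'$ be the union of $\omega K$ uniformly chosen intervals in that strip with label $-x_i$.

Obtain $\chi'$ by reversing the labels on $S\cup S'$, and obtain $x'$ by reversing $x_i$. Set $f=f^\chi$ and $h=f^{\chi'}$. For every $\theta$,
$$\mathrm{TVD}(f_\theta,h_\theta)\le\frac{\omega b}k\le\frac{16b^2}{Mk}\le\epsilon .$$
Let $g$ equal $g_x^\chi$ outside strip $i$. On that strip, put
$$g=2(1-\tau)\Big(1-b+\frac{2b}\omega1_S\Big).$$
This defines a density. On strip $i$ it is at most $2+4b/\omega\le M$.

*The law of the sample.* Condition on $(x,i,\chi)$. The densities $g$ and $g_x^\chi$ are mixtures with the same weights, and they differ in only one component. For $g$ this component is uniform on $S$. For $g_x^\chi$ it is uniform on all $K$ intervals with label $x_i$ in strip $i$.

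Condition also on which observations come from this component. In either case, the probability that two of them share an interval is at most $n^2/(\omega K)\le1/16$. Given that no two do, the laws agree after averaging over $S$. Hence, given $(x,i,\chi)$, the sample is within TVD $1/16$ of a sample from $g_x^\chi$.

Let $\bar\theta$ and $\bar\theta'$ be the posterior means under $f$ and $h$. Averaging over all the randomness, Lemma A.6(b) gives
$$\mathbb E[x_i\bar\theta_i]\ge\tfrac58-\tfrac18=\tfrac12 .$$
The map $(x,i,\chi,S,S')\mapsto(x',i,\chi',S,S')$ preserves the law of the construction, fixes $g$, and exchanges $f$ and $h$. Therefore $\mathbb E[-x_i\bar\theta_i']\ge1/2$ as well, and

$$\mathbb E|\bar\theta_i-\bar\theta_i'|\ge1. \tag{11}$$

By Lemma A.6(a), some realisation of $(f,h,g)$ has $\mathbb E\,\mathrm{TVD}(m_f,m_h)\ge\tau/4$. Since $k$ is of order $\log(e/\epsilon)$, this proves the first claim.

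*The difference of errors.* Repeat the construction with $k=1$, using the same formula for $b$. The models now have two members, and (11) still holds.

Let $m$ be a mixture from either model. On $[0,1/2)$ we have $g\ge m$ on $S$ and $g\le m$ elsewhere. Computing $\int(g-m)_+\,d\mu$ on the two halves gives
$$\mathrm{TVD}(g,m)=\int_S(g-m)\,d\mu+\frac\tau2(1-\bar\theta).$$
Also $\int_S|m_f-m_h|\,d\mu\le\omega b\le\tau/4$. By (11), the expected absolute difference between the two errors is at least $\tau/2-\tau/4$. Some realisation attains this bound, which proves the second claim. ∎

### A.4 Proofs: stability to the DGP

#### A.4.1 Proof of Theorem 4

The bound $C(\alpha+\delta_n)$ follows from Theorem 2, applied to each DGP, and the triangle inequality.

For the other bound, let $\xi_1$ and $\xi_2$ be the variables of Lemma A.5(b) for the two samples. Put $\delta=\delta_n+\xi_1+\xi_2$, so that $\delta\ge\gamma$ and $\mathbb E\delta\le C\delta_n$. By Lemma A.1(a), the two empirical misfits differ by at most $\delta$ on the model. Lemma A.4 therefore applies with $h=f$ and with $\bar\epsilon$ equal to $\gamma$.

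We have $t\le\alpha+\xi_1+\gamma\le\alpha+\delta$, and so $r\le2(\alpha+\delta)$. The inequality $\log(1+x)\le\sqrt x$ gives
$$\Lambda(\gamma)\le\gamma+\sqrt{M\gamma}\le2\delta .$$
The squared TVD between the predictives is thus at most $C\delta\Lambda(\alpha+\delta)$. By the Cauchy–Schwarz inequality and concavity of $\Lambda$,
$$\mathbb E\sqrt{\delta\Lambda(\alpha+\delta)}\le\sqrt{\mathbb E\delta\cdot\Lambda(\alpha+\mathbb E\delta)}\le C\sqrt{\delta_n\Lambda(\alpha+\delta_n)}.\qquad∎$$

#### A.4.2 Proof of Theorem 5

Use the construction of Section A.3.5 with any fixed labelling $\chi$. Take $b=\alpha/2$ and $k=\lfloor\log_2(M/\alpha)\rfloor$, and let $q$ be the least odd integer not below $\alpha/(k\epsilon)$.

Then $2^{k+1}\tau\le M$, and every $g_x^\chi$ is within $\tau\le\alpha$ of the model. If $x$ and $x'$ differ in one coordinate, then
$$\mathrm{TVD}(g_x^\chi,g_{x'}^\chi)\le b/D\le\epsilon .$$

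Write $\mathbb E_x$ for expectation under $g_x^\chi$, and average Lemma A.6(b) over $x$. This yields $x$ and $x'$, differing only in some coordinate $i$, for which
$$x_i\big(\mathbb E_x\bar\theta_i-\mathbb E_{x'}\bar\theta_i\big)\ge\tfrac54 .$$
Take $g_1=g_x^\chi$ and $g_2=g_{x'}^\chi$. Under any coupling of the two samples, Lemma A.6(a) shows that the expected TVD between the predictives is at least $\tau/(4\sqrt q)$.

Finally, $\tau=\alpha/(32A)$, $q\le3\max\{1,\alpha/(k\epsilon)\}$ and $k\ge L(\alpha)/3$. Hence
$$\frac{\tau}{4\sqrt q}\ge c_A\min\big\{\alpha,\sqrt{\epsilon\Lambda(\alpha)}\big\}.\qquad∎$$
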